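# The Critical Redundancy of Blind Phaseless Short-Time Fourier Transform Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography and in pulse characterization, one records the magnitudes of a short-time Fourier transform whose window is unknown. We ask how coarse a regular time-frequency grid of such measurements may be. For a signal and a window in $\mathbb C^N$ and a lattice of $RN$ samples, we prove that a generic pair is determined, up to trivial ambiguities, if $R>2+\sqrt2$, and is not determined if $R<2+\sqrt2$. This holds for every $N$ and every lattice.

The irrational threshold comes from the ambiguities. When both time and frequency are subsampled, the familiar scaling ambiguities grow into a group of dimension $N/R$, which is in general noncommutative.

As a side result, we give a criterion under which two generic points of an algebraic variety are determined by their entrywise product.

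## I. Introduction

In phase retrieval, a signal must be reconstructed from the magnitudes of linear measurements. In ptychography, these measurements form a short-time Fourier transform (STFT): a beam is moved across a specimen, and a diffraction pattern is recorded at each position. The beam is rarely known, so it has to be recovered together with the specimen. The same model describes blind frequency-resolved optical gating (FROG).

Bendory, Edidin and Eldar [1] proved that fewer than $10(N+W)$ such measurements determine a generic signal of length $N$ and a generic window of length $W$. They also showed that a step of size $L$ creates a group $(\mathbb C^\times)^L$ of scaling ambiguities. A larger step therefore reduces both the available data and the number of parameters that can be recovered.

This paper studies that competition when the frequencies are subsampled regularly as well, so that the measurements lie on a time-frequency lattice. Experiments show that a coarse detector can be compensated for by a finer scan [2], [3]. In that regime the Fourier intensity function of a single section is not available, so the recursive technique of [1] does not apply. To our knowledge, the density that a lattice needs for blind recovery has not been investigated.

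We describe the trivial ambiguities in Propositions III.2–III.4. Our main result, Theorem III.5, states that generic uniqueness depends only on the redundancy of the lattice, and that the critical redundancy is $2+\sqrt2$. Theorem III.8 extends it to images.

The proof rests on a general result about entrywise products, which is presented in Section IV. The model is formulated in Section II, the results are discussed in Section III, and the proofs appear in Section V and the Appendix.

## II. Problem formulation

Let $x,w\in\mathbb C^N$, with indices taken modulo $N$. We impose no support constraint on the window $w$. A *lattice* is a nonzero subgroup $\Lambda\subset\mathbb Z_N^2$, and the blind STFT on $\Lambda$ is

$$y[k,m]=\sum_{n=0}^{N-1}x[n]\,w[m-n]\,e^{-2\pi\iota kn/N},\qquad (k,m)\in\Lambda. \tag{II.1}$$

We wish to determine $(x,w)$ from $|y|$. The *redundancy* of the lattice is

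$$R=\frac{|\Lambda|}{N}=\frac qp,$$

written in lowest terms. For example, if $K$ and $L$ divide $N$, then keeping every $K$th frequency and every $L$th shift gives $R=N/(KL)$.

Put $\check w[n]=w[-n]$ and $(\pi(k,m)x)[n]=e^{-2\pi\iota k(n+m)/N}x[n+m]$. Then

$$y[\lambda]=\check w^T\pi(\lambda)x,\qquad\lambda\in\Lambda. \tag{II.2}$$

We use the following standard facts [4]. The time-frequency shifts $\pi(\lambda)$, $\lambda\in\mathbb Z_N^2$, are unitary and form a basis of $\mathbb C^{N\times N}$. The product $\pi(\lambda)\pi(\mu)$ is a multiple of $\pi(\lambda+\mu)$, and the two factors commute up to $e^{\pm2\pi\iota\det(\lambda,\mu)/N}$. The matrices that commute with $\pi(\Lambda)$ are spanned by $\pi(\Lambda^\circ)$, where the *adjoint lattice* $\Lambda^\circ$ has $N/R$ elements and satisfies $\Lambda^{\circ\circ}=\Lambda$.

Throughout, products and inverses of vectors in $\mathbb C^\Lambda$ are entrywise.

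## III. Main results

We use the same notion of genericity as [1].

**Definition III.1.** A property holds for a *generic* pair if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of $x$ and $w$.

We first consider the case of known phases. Let $\mathcal C$ be the group of invertible matrices that commute with $\pi(\Lambda)$.

**Proposition III.2.** *For $C\in\mathcal C$, the map $(x,\check w)\mapsto(Cx,C^{-T}\check w)$ preserves the measurements (II.1).*

*Proof.* Substitute $C^{-1}\pi(\lambda)C=\pi(\lambda)$ in (II.2). ∎

When all frequencies are kept, $\mathcal C$ consists of the $L$-periodic multipliers, and we recover the group $(\mathbb C^\times)^L$ of [1]. In general, $\mathcal C$ also mixes distant samples. The next statement follows from the classical matrix form of Gabor analysis [4], [5], which is recalled in Section V-A.

**Proposition III.3.** *The group $\mathcal C$ is isomorphic to $GL_p(\mathbb C)^c$, where $c=N/(pq)$. If $R\ge1$, then the measurements (II.1) determine a generic pair up to $\mathcal C$.*

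Discarding the phases adds a circle and a finite group of ambiguities.

**Proposition III.4.** *The magnitudes $|y|$ are preserved by the exchange $(x,w)\mapsto(\bar w,\bar x)$ and by the maps*

$$(x,\check w)\mapsto(Cx,\;e^{\iota\theta}C^{-T}\check w),\qquad \theta\in\mathbb R,\quad C\in\mathcal C\,\pi(\mu),\quad\mu\in\mathbb Z_N^2. \tag{III.1}$$

*Proof.* The exchange takes $y$ to $\kappa\bar y$, where $\kappa[k,m]=e^{-2\pi\iota km/N}$. The map (III.1) takes $y$ to $e^{\iota\theta}\chi y$, where $\chi$ is the character of $\Lambda$ defined by $\pi(\mu)^{-1}\pi(\lambda)\pi(\mu)=\chi[\lambda]\pi(\lambda)$. ∎

Every character of $\Lambda$ arises in this way. We call these maps and their compositions the *trivial ambiguities*. The main result is proved in Section V-B.

**Theorem III.5.** *Let $\Lambda\subset\mathbb Z_N^2$ be a lattice of redundancy $R$.*

1. *If $R>2+\sqrt2$, then a generic pair $(x,w)$ is determined by $|y|$ up to trivial ambiguities.*
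2. *If $R<2+\sqrt2$, then a generic pair shares its magnitudes $|y|$ with a pair that is not related to it by a trivial ambiguity.*

A parameter count explains the constant. Modulo $\mathcal C$ and the global phase, a pair has $4N-2N/R-1$ real parameters, and there are $RN$ measurements. The difference is

$$c\Delta+1,\qquad\text{where }\ \Delta:=2(q-p)^2-q^2=p^2(R^2-4R+2). \tag{III.2}$$

The count alone does not give uniqueness, because the measurements are completely prescribed and the surplus can be as small as two. For instance, take $N=14$ and $K=L=2$. Then $R=7/2$, and 49 magnitudes determine the 47 parameters. For $N=85$ and $K=L=5$ we have $R=17/5$. Here there are 289 magnitudes and 289 parameters, and uniqueness fails. Such square systems occur exactly when $N=pq$ and the Pell equation $\Delta=-1$ holds.

The case $K=1$ gives a sharp statement for periodic blind ptychography and blind FROG, with the usual scaling ambiguities.

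**Corollary III.6.** *Let $L$ divide $N\ge2$, and suppose that the $N$ Fourier magnitudes of each of the $N/L$ sections are recorded. A generic pair is determined up to trivial ambiguities if and only if there are at least four sections.*

The group $\mathcal C$ can be removed by a second lattice.

**Corollary III.7.** *Suppose that two lattices of redundancy greater than $2+\sqrt2$ generate $\mathbb Z_N^2$. Then the magnitudes on their union determine a generic pair up to the exchange and the maps (III.1) in which $C$ is a multiple of some $\pi(\mu)$.*

For images indexed by $\mathbb Z_N^D$, all the definitions carry over, with $\Lambda\subset\mathbb Z_N^{2D}$ and $R=|\Lambda|/N^D$.

**Theorem III.8.** *Theorem III.5 holds in every dimension $D$, provided that $\pi(\Lambda)$ contains two operators that neither commute nor anticommute.*

The closest earlier result is due to Bendory, Cheng and Edidin [6]. For the periodic model they bound the number of measurements by $4N+2W$, which is $6N$ for a window of full length. As in [1], the measurements are chosen to fit a recursion, which starts from oversampled sections. Corollary III.6 uses $4N$ measurements when $L=N/4$, with no oversampling. For $K>1$ the counts are not directly comparable, since our ambiguity group is larger.

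Fannjiang and Chen [7] proved uniqueness results for blind ptychography with random probes, and Fannjiang [8] classified the ambiguities of raster scans once every section is known up to a phase. In $L^2(\mathbb R)$, no lattice determines *all* signals, even when the window is known [9]. Our results concern generic pairs, and they make no claim about stability or algorithms.

## IV. Recovering two points from their entrywise product

The squared magnitudes $|y|^2$ are the product of $y$ and $\bar y$. We therefore ask when two points of a variety are determined by their product. The answer does not involve the STFT, so we present it separately.

Let $G=(\mathbb C^\times)^\Lambda/\mathbb C^\times$ and $\mathfrak g=\mathbb C^\Lambda/\mathbb C\mathbf 1$. We always differentiate in logarithmic coordinates. Thus the tangent space $T_a$ of an irreducible subvariety $X\subset G$ at a smooth point $a$ is a subspace of $\mathfrak g$.

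For a subspace $H\subset\mathfrak g$, let $\ell_X(H)$ be the generic, hence minimal, value of $\dim(T_a\cap H)$. We call $H$ *rational* if it is the Lie algebra of a subtorus. A point is *very general* if it avoids a suitable countable union of proper subvarieties.

The second fundamental form is the symmetric bilinear map $\mathrm{II}:T_a\times T_a\to\mathfrak g/T_a$ for which $\mathrm{II}(s,t)$ is the derivative along $s$ of a tangent field extending $t$. A linear map $P:T_a\to T_a$ is *self-adjoint* if $\mathrm{II}(Ps,t)=\mathrm{II}(s,Pt)$ for all $s,t$.

**Lemma IV.1.** *Let $A\subset G$ be an irreducible subvariety. Suppose that $\dim H\ge\ell_A(H)+2$ for every rational $H$ with $\ell_A(H)>0$. Then, at a very general point of $A$, any two self-adjoint maps commute.*

**Definition IV.2.** A *factor* of $X$ is a holomorphic branch $\varphi$ of an algebraic map from $X$ to $G$ whose differential $P$ satisfies $P(T_a)\subset T_a$ and $P^2=P$ at every point of its domain. We call $X$ *indecomposable* if every factor has $P=0$ or $P=I$.

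The differential of a factor is self-adjoint, because $\mathrm{II}(Ps,t)$ is the second derivative of $\log\varphi$ modulo $T_a$.

**Proposition IV.3.** *Let $X\subset G$ be closed, irreducible and indecomposable. Suppose that*

$$\dim H\ge2\ell_X(H)+2\quad\text{for every rational }H\text{ with }\ell_X(H)>0. \tag{IV.1}$$

*Then, for generic $(a,b)\in X\times X$, every solution $(a',b')\in X\times X$ of $a'b'=ab$ satisfies $a'=ua$ or $a'=ub$, where $uX=X$.*

Indecomposability is what fails in classical one-dimensional phase retrieval, where a polynomial is the product of its linear factors.

Both statements are proved in Section V-C. The dimension count there adapts an argument of Draisma, Rau and Yuen [10] for amoebas. The proof of Lemma IV.1 uses the Gauss map of a subvariety of a torus [11]. The "$+2$" excludes the classical hypersurfaces with two translation structures, studied by Lie and Wirtinger; see [12].

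## V. Proofs

### A. The matrix form and the proof of Proposition III.3

Choose a basis $\lambda_1,\lambda_2$ of the preimage of $\Lambda$ in $\mathbb Z^2$. Its determinant is $\pm N/R$, so $\pi(\lambda_1)$ and $\pi(\lambda_2)$ commute up to a primitive $q$th root of unity $\zeta$. Hence $Z:=\Lambda\cap\Lambda^\circ$ equals $q\Lambda$, the quotient $\Lambda/Z$ is $\mathbb Z_q^2$, and $|Z|=c$.

Conjugation by time-frequency shifts multiplies $\pi|_\Lambda$ by arbitrary characters. The commuting operators $\pi(Z)$ therefore have $c$ joint eigenspaces, which are permuted transitively and have dimension $pq$. On one of them, $\pi(\lambda_1)$ and $\pi(\lambda_2)$ are multiples of $S\otimes I_p$ and $M\otimes I_p$, where $Se_n=e_{n+1}$ and $Me_n=\zeta^ne_n$ on $\mathbb C^q$. It follows that

$$\pi|_\Lambda\cong\bigoplus_{s=0}^{c-1}\chi_s\,\rho\otimes I_p,\qquad\rho(\lambda)=y_*[\lambda]\,S^{n_1}M^{n_2}\quad\text{for }\lambda=n_1\lambda_1+n_2\lambda_2 .$$

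Here $|y_*|=1$, and $\chi_0=\mathbf1,\dots,\chi_{c-1}$ are characters of $\Lambda$ with distinct restrictions to $Z$. Schur's lemma gives $\mathcal C\cong GL_p(\mathbb C)^c$.

Write $x$ as a list of $q\times p$ matrices $U_s$, and write $\check w$ in the dual coordinates as a list $V_s$. Then

$$y[\lambda]=\sum_s\chi_s[\lambda]\operatorname{tr}\big(\rho(\lambda)U_sV_s^T\big). \tag{V.1}$$

Let $\mathcal F$ be the space of functions on $\Lambda/Z$, and put $B_s=\chi_sy_*\mathcal F$. These *blocks* form an orthogonal decomposition of $\mathbb C^\Lambda$. The map $Y\mapsto\chi_s\operatorname{tr}(\rho Y)$ is a multiple of an isometry from $\mathbb C^{q\times q}$ onto $B_s$, and we identify the two spaces. Knowing $y$ thus amounts to knowing the matrices $U_sV_s^T$.

Call a pair *regular* if all $U_s$ and $V_s$ have rank $p$. For $R\ge1$ a generic pair is regular. A factorization of a rank-$p$ matrix into such factors is unique up to $GL_p(\mathbb C)$, so $y$ determines every regular pair up to $\mathcal C$. ∎

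We record two consequences. First, the set of all blind STFTs is

$$\mathcal Y=\{y\in\mathbb C^\Lambda:\text{ every block of }y\text{ has rank at most }p\}.$$

For $R>1$ it has dimension $d+1$, where $d:=cp(2q-p)-1$. Multiplication by characters permutes the blocks transitively and preserves ranks. At a regular pair, the map $(x,w)\mapsto y$ is a submersion onto $\mathcal Y$, whose tangent space is

$$\mathcal L_y=\bigoplus_s\big(\mathcal U_s\otimes\mathbb C^q+\mathbb C^q\otimes\mathcal V_s\big). \tag{V.2}$$

Here $\mathcal U_s$ and $\mathcal V_s$ are the column spaces of $U_s$ and $V_s$.

Second, define the characters $\alpha[\lambda]=\zeta^{n_2}$ and $\beta[\lambda]=\zeta^{n_1}$, and let $f_j=(\zeta^{jn})_n$. In $B_0$ we have

$$e_if_j^T=\zeta^{ij}\alpha^i\beta^jy_*,\qquad i,j\in\mathbb Z_q. \tag{V.3}$$

### B. Proof of Theorem III.5

In Steps 0–4 we assume that $R>2+\sqrt2$. In particular $\Delta\ge1$, $q\ge4$ and $q-2p\ge2$.

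**Step 0: Transversality.** Let $X\subset G$ be the image of the nowhere vanishing elements of $\mathcal Y$. It has dimension $d$, and its tangent space is $y^{-1}\mathcal L_y$ modulo constants.

Let $X_1\subset G$ be the image of the nowhere vanishing rank-one elements $y=uv^T$ of $B_0$. It has dimension $2q-2$, and its tangent space is $y^{-1}\mathcal L_y^1$ modulo constants, where $\mathcal L^1_y=u\otimes\mathbb C^q+\mathbb C^q\otimes v$. This tangent space lies in $\mathfrak f:=\mathcal F/\mathbb C\mathbf1$.

The following estimates are proved in the Appendix.

**Proposition V.1.** *Let $H\subset\mathfrak g$ be any subspace, and put $\ell_1=\ell_{X_1}(H)$ and $e=\dim(H\cap\mathfrak f)-\ell_1$.*

*(a) If $\ell_1>0$, then $\frac{q-2p}{q-2}\,e>\ell_1+1$. In particular, $\ell_1=0$ when $\dim H\le2$.*

*(b) If $\ell_X(H)>0$, then $\dim H\ge2\ell_X(H)+2$.*

Part (b) gives (IV.1). It also shows that Lemma IV.1 applies to $X$.

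**Step 1: Directions that are tangent along a hypersurface.** Let $t\in\mathbb C^\Lambda$ be nonconstant, and let $\Sigma_t$ be the set of regular pairs with $ty\in\mathcal L_y$. It is closed in the set of regular pairs, and it is a proper subset by Proposition V.1(b). We claim:

> If the closure of $\Sigma_t$ contains an irreducible hypersurface of $\mathbb C^{2N}$, then this hypersurface is $\{y[\lambda]=0\}$ for some $\lambda\in\Lambda$, and $t$ is constant on $\Lambda\setminus\{\lambda\}$.

Let $h$ be the reduced equation of the union of all such hypersurfaces. The set $\Sigma_t$ is invariant under (III.1) and under scalings of $x$ and of $w$. Hence $h$ is bihomogeneous, and each map (III.1) multiplies it by a constant.

Take a generic rank-one element $\nu=\phi\psi^T\in B_0$. Let $E_\nu$ be the linear space of pairs with $\mathcal U_0\perp\phi$ and $\mathcal V_0\perp\psi$. By (V.2), the bilinear form $F_t=\langle ty,\nu\rangle$ on $E_\nu$ vanishes on $\Sigma_t\cap E_\nu$. The vectors $y$ that come from $E_\nu$ span $(\mathcal L^1_\nu)^\perp$, so

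$$F_t\equiv0\quad\Longleftrightarrow\quad\bar t\nu\in\mathcal L^1_\nu. \tag{V.4}$$

In particular, $F_t\not\equiv0$ by Proposition V.1(a).

Now choose generic $(x_1,w),(x_2,w)\in E_\nu$. Since $2p<q$, every triple $(x_1,x_2,w)$ arises from some $\nu$, so our triple is generic in $\mathbb C^{3N}$. In the plane spanned by $x_1$ and $x_2$, the form $h(\cdot,w)$ therefore vanishes on $\deg_xh$ distinct lines, whose nonzero points give regular pairs. The nonzero linear form $F_t(\cdot,w)$ vanishes on all of them. Thus $\deg_xh\le1$, and likewise $\deg_wh\le1$.

No nonzero linear form is an eigenvector of all time-frequency shifts. Hence $h=\check w^TJx$, where $J$ is an eigenvector of conjugation by every $\pi(\mu)$. This forces $J$ to be a multiple of some $\pi(\lambda)$.

For $C\in\mathcal C$ we have $C^{-1}JC=\gamma(C)J$, and taking determinants gives $\gamma(C)^N=1$. Since $\mathcal C$ is connected, $\gamma=1$. Thus $\lambda\in\Lambda^{\circ\circ}=\Lambda$, and $h=y[\lambda]$.

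Let $\delta_\lambda$ be the indicator of $\lambda$. The irregular pairs have codimension $q-p\ge3$ in $E_\nu$, so $F_t$ vanishes wherever the nonzero bilinear form $F_{\delta_\lambda}$ does. Hence $F_{t-z\delta_\lambda}\equiv0$ for some $z\in\mathbb C$. By (V.4) and Proposition V.1(a), applied to the span of $\bar t$ and $\delta_\lambda$, the vector $t-z\delta_\lambda$ is constant. This proves the claim.

**Step 2: $X$ is indecomposable.** Let $\varphi$ be a factor of $X$, viewed as an algebraic function of $(x,w)\in\mathbb C^{2N}$. Outside a hypersurface it has finitely many holomorphic branches with values in $G$. By analytic continuation, all of them are factors of the same rank. By Lemma IV.1 and continuity, their differentials commute.

Let $\mathcal D$ be a component of that hypersurface. Near a generic point of $\mathcal D$, which is a regular pair, choose coordinates $(\tau,\xi)$ with $\mathcal D=\{\tau=0\}$. A branch has a Puiseux expansion

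$$\log\varphi=v\log\tau+g(\tau^{1/n},\xi), \tag{V.5}$$

where $v\in\mathfrak g$ is a rational vector and $g$ is holomorphic. Let $\varphi'$ be the branch obtained by going once around $\mathcal D$, and let $P,P'$ be the two differentials. We show that $P=P'$.

By (V.5), $(P'-P)\,\partial_\xi\log y\to0$ as $\tau\to0$. On the other hand, $\partial_\xi\log y$ converges to a linear map into $\mathfrak g$ of rank at least $d-1$. This is clear if no entry of $y$ vanishes on $\mathcal D$. If $\mathcal D=\{y[\lambda]=0\}$, we take $\tau=y[\lambda]$. The vectors $\partial_\xi y$ then span the $d$-dimensional space $\{\dot y\in\mathcal L_y:\dot y[\lambda]=0\}$, and passing to $\mathfrak g$ loses at most one dimension.

For small $\tau$, the map $P'-P$ therefore has norm less than one on a hyperplane of the tangent space. Its eigenvalues $1$ and $-1$ thus have multiplicity at most one. Since $P$ and $P'$ are commuting projections of equal rank, either $P=P'$ or $\operatorname{im}P\cap\ker P'$ is a line.

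Suppose it is a line. Locally, the images $X'$ of $\varphi$ and $X''$ of $a\mapsto a/\varphi(a)$ are manifolds with tangent spaces $\operatorname{im}P$ and $\ker P$. Multiplication $X'\times X''\to X$ is a local isomorphism. Fix $a''\in X''$. The map $a'\mapsto a'/\varphi'(a'a'')$ on $X'$ has differential $(I-P')|_{\operatorname{im}P}$, which has rank one and image inside $T_{a'}X'$. Along a fiber $F$ of this map, that image is a fixed line $\mathbb Ct$. Then $t$ is tangent to $X$ at every point of the hypersurface $F\cdot X''$. No entry of $y$ vanishes there, which contradicts Step 1. Hence $P=P'$.

Loops around the components $\mathcal D$ generate the fundamental group of their complement. All branches therefore have the same differential and differ by constants. There are finitely many of them, so a power of $\varphi$ is a rational map.

Finally, the vector $v$ in (V.5) is the limit of the tangent vectors $\tau\partial_\tau\log\varphi$. Thus $vy\in\mathcal L_y$ along $\mathcal D$. By Step 1, $v=0$ unless $\mathcal D=\{y[\lambda]=0\}$, in which case $v=m_\lambda\delta_\lambda$ for some $m_\lambda\in\mathbb Q$. A rational function on $\mathbb C^{2N}$ without zeros or poles is constant, so

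$$\varphi=\mathrm{const}\cdot\big(y[\lambda]^{m_\lambda}\big)_{\lambda\in\Lambda}.$$

Since $\varphi$ is locally invariant under scaling of $x$, all the $m_\lambda$ are equal. Hence $P$ is scalar, and so $P=0$ or $P=I$.

**Step 3: If $uX=X$, then $u$ is a character of $\Lambda$, up to a constant.** Let $\mathcal Y_j\subset\mathcal Y$ be the set where the ranks of the blocks sum to at most $j$. It is a union of products of determinantal varieties. For $1\le j\le cp$, its singular locus is $\mathcal Y_{j-1}$. Multiplication by $u$ therefore preserves $\mathcal Y_1$.

After multiplying $u$ by a character and a constant, we may assume that it preserves the rank-one matrices of $B_0$ and that $u[0]=1$. An invertible linear map that preserves rank-one matrices has the form $Y\mapsto A_1YA_2$ or $Y\mapsto A_1Y^TA_2$ [13]. Hence $u[\lambda]\rho(\lambda)$ equals $A_2\rho(\lambda)A_1$ or its transpose, respectively. Taking $\lambda=0$ gives $A_2A_1=I$.

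In the second case, an anti-automorphism would rescale $S$ and $M$. This forces $\zeta^2=1$, which is impossible for $q\ge4$. In the first case, $\rho(\lambda)\mapsto u[\lambda]\rho(\lambda)$ is multiplicative, so $u$ is a character.

**Step 4: Uniqueness.** Let $a,b\in X$ be the classes of $y$ and $\kappa\bar y$, which are the STFTs of $(x,w)$ and $(\bar w,\bar x)$. A polynomial that does not vanish identically on $\mathcal Y\times\mathcal Y$ pulls back to a nonzero polynomial in $x,w,\bar x,\bar w$. So $(a,b)$ is generic in $X\times X$ when $(x,w)$ is generic.

Suppose that another pair has $|y'|=|y|$. Then $a'b'=ab$. By Proposition IV.3 and Step 3,

$$y'=e^{\iota\theta}\chi y\qquad\text{or}\qquad y'=e^{\iota\theta}\chi\kappa\bar y$$

for some character $\chi$. After applying a trivial ambiguity to $(x,w)$, we have $y'=y$. Regular pairs are determined by $y$ up to $\mathcal C$, and part 1 follows.

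**Step 5: Non-uniqueness.** Now let $R<2+\sqrt2$. Consider the map $f=|y|^2/\|y\|^2$ from the projective variety $\mathbb P\mathcal Y$ to a real affine space of dimension $|\Lambda|-1$. The trivial ambiguities act on $\mathbb P\mathcal Y$ through a finite group $\Gamma$, generated by the characters and by $y\mapsto\kappa\bar y$.

If $f$ is not generically an immersion, then its generic fibers are infinite and we are done. This covers $R\le1$, where $\mathcal Y=\mathbb C^\Lambda$. For $R>1$ we have $|\Lambda|-1-2d=c\Delta+1\le0$. It remains to treat the case where $2d=|\Lambda|-1$ and $f$ is generically a local diffeomorphism.

Let $\Sigma$ be the union of the singular locus of $\mathbb P\mathcal Y$ and the fixed sets of the nontrivial elements of $\Gamma$. These fixed sets are proper complex subvarieties or have real dimension at most $d$, and $d\ge2$. Hence $f(\Sigma)$ is a compact semialgebraic set of codimension at least two, and its complement $\Omega$ is connected.

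The map $f^{-1}(\Omega)/\Gamma\to\Omega$ is a proper smooth map between manifolds of equal dimension. It is not surjective, so its degree modulo 2 is zero. The fiber through a generic point thus contains an even number of $\Gamma$-orbits, and in particular a second one. ∎

### C. Proofs of Lemma IV.1 and Proposition IV.3

We use a standard fact; see the proof of [10, Lemma 9]. If $F\subset G$ is irreducible and $z\in F$, then the tangent spaces of $F$ span a rational subspace, namely the Lie algebra of the subtorus generated by $z^{-1}F$. Any nonempty open set of smooth points gives the same span.

*Proof of Lemma IV.1.* For $\omega\in T_z^\perp\subset\mathfrak g^*$, put $Q_\omega=\omega\circ\mathrm{II}$. Consider the conormal bundle

$$\mathcal N=\{(z,\omega):z\text{ a smooth point of }A,\ \omega\in T_z^\perp\},$$

which has dimension $\dim\mathfrak g$, and the projection $\gamma:\mathcal N\to\mathfrak g^*$. A tangent vector $(\dot z,\dot\omega)$ of $\mathcal N$ satisfies $\dot\omega|_{T_z}=-Q_\omega(\dot z,\cdot)$. Hence $\ker d\gamma\cong\ker Q_\omega$.

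Let $z$ be very general, and suppose that $(z,\omega)$ is not isolated in its fiber under $\gamma$. Then there is a curve through $z$ in $A$ whose tangent lines are all annihilated by $\omega$. They span a rational subspace $H$ with $T_z\cap H\ne0$ and $\omega\in(T_z+H)^\perp$. By hypothesis, $(T_z+H)^\perp$ has codimension at least two in $T_z^\perp$. So all such $\omega$ lie in a countable union of subspaces of codimension at least two.

It follows that $\gamma$ is generically finite, so the generic $Q_\omega$ is invertible. It also follows that the set of $\omega\in T_z^\perp$ with $\dim\ker Q_\omega\ge2$ has codimension at least two. Otherwise these sets would sweep out a hypersurface of $\mathcal N$ on which $\gamma$ has rank at most $\dim\mathfrak g-2$, and no point of that hypersurface would be isolated in its fiber.

Choose a generic line $\omega_1-s\omega_0$ in $T_z^\perp$. It avoids this set, so all eigenspaces of $\Phi=Q_{\omega_0}^{-1}Q_{\omega_1}$ are one-dimensional. Every matrix that commutes with $\Phi$ is therefore a polynomial in $\Phi$. A self-adjoint map $P$ satisfies $Q_{\omega_i}P=P^TQ_{\omega_i}$ for $i=0,1$, so it commutes with $\Phi$. ∎

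*Proof of Proposition IV.3.* Let $(a,b)$ be very general. For a rational subspace $H$, put

$$\mathcal K_H=\{(s,t)\in T_a\times T_b:s+t\in H\}.$$

Then

$$\dim H-\dim\mathcal K_H=\dim(T_a+T_b+H)-2\dim X. \tag{V.6}$$

We claim that this number is at least two whenever $\mathcal K_H\ne0$. Suppose not, and let $H$ be a maximal counterexample.

The multiplication map $X\times X\to G/\exp H$ has constant rank near $(a,b)$. Let $F$ be the component of its fiber through $(a,b)$. The tangent space of $F$ at $(a,b)$ is $\mathcal K_H$, and the space $T_{a_1}+T_{b_1}+H$ is constant for nearby $(a_1,b_1)\in F$.

Let $H'$ be spanned by $H$ and the tangent spaces of the two projections of $F$. It is rational and lies in $T_a+T_b+H$. By (V.6) it is also a counterexample, so $H'=H$. This means that $\mathcal K_H=(T_a\cap H)\times(T_b\cap H)$. Then (V.6) equals $\dim H-2\ell_X(H)$, which is at least two by (IV.1). This contradiction proves the claim.

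For $H=0$, the claim gives $T_a\cap T_b=0$. So multiplication is generically finite onto $A=\overline{X\cdot X}$, and $T_{ab}A=T_a\oplus T_b$. For general $H$ we have $\mathcal K_H\cong T_{ab}A\cap H$, so the claim says that $A$ satisfies the hypothesis of Lemma IV.1.

Over a dense Zariski open subset of $A$, multiplication is a finite unramified covering by smooth points. Two solutions $(a,b)$ and $(a',b')$ over such a point extend to algebraic local sections. The maps $z\mapsto a(z)$ and $z\mapsto a'(z)$ are then factors of $A$. Their differentials $P$ and $P'$ commute, by Lemma IV.1 and continuity.

Thus $P'$ preserves $\operatorname{im}P=T_a$. For fixed $b$, the map $a\mapsto a'(ab)$ is therefore a factor of $X$, and $P'|_{T_a}$ is $0$ or $I$. The same holds on $T_b$. Since $P'$ has rank $\dim X$, either $P'=P$ or $P'=I-P$. Accordingly, $a'/a$ or $a'/b$ is a constant $u$. It maps an open subset of $X$ into $X$, so $uX=X$. ∎

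### D. Proofs of Corollary III.7 and Theorem III.8

*Proof of Corollary III.7.* Apply Theorem III.5 to each lattice. This gives two matrices $C_1,C_2$, where $C_i$ lies in the span of $\pi(\mu_i+\Lambda_i^\circ)$. Note that $|\Lambda_1^\circ|+|\Lambda_2^\circ|<N$.

If exactly one of the two ambiguities involves the exchange, then, say, $C_1x=C_2\bar w$. For a given $x$, this confines $\bar w$ to a set of dimension less than $N$, so it does not happen generically.

Otherwise we may assume that $C_1x=C_2x$. Any $N$ distinct time-frequency shifts of a generic vector in $\mathbb C^N$ are linearly independent [14], so $C_1=C_2$. Since $\Lambda_1^\circ\cap\Lambda_2^\circ=0$, the two cosets share at most one element $\mu$. Hence $C_1$ is a multiple of $\pi(\mu)$. ∎

*Proof of Theorem III.8.* The commutator is a nondegenerate alternating pairing on $\Lambda/Z$. Hence $\Lambda/Z\cong\mathsf A\times\widehat{\mathsf A}$, with the standard pairing, for a finite abelian group $\mathsf A$. The finite Stone–von Neumann theorem gives (V.1), where $\rho$ acts by shifts and modulations on $\mathbb C^{\mathsf A}$, $q=|\mathsf A|$, and $p$ is the multiplicity. Again $R=q/p$, although $p$ and $q$ need not be coprime. In (V.3), we take $i\in\mathsf A$ and $j\in\widehat{\mathsf A}$, and replace $\zeta^{ij}$ by $j(i)$.

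Coprimality is not used after Section V-A. The structure of $\mathsf A$ enters in three places:

- Step 3 needs a commutator different from $\pm1$, which is our hypothesis.
- Appendix A needs its graph to have minimum degree at least $q/2$, and $q-1$ for prime $q$. This holds for every $\mathsf A$.
- Appendix A needs $\mathsf A=\mathbb Z_4$ when $q=4$, which follows from the hypothesis.

The rest of the proof is unchanged. ∎

## Appendix

### A. Proof of Proposition V.1(a)

We may replace $H$ by $H\cap\mathfrak f$. On a dense open subset of $X_1$, the spaces $K_a=T_a\cap H$ form a vector bundle of rank $\ell_1$. Derivatives of its sections lie in $H$, so the span $\mathrm{II}(K_a,T_a)$ has dimension at most $e$. Letting $a$ tend to the smooth point $y_*$, with tangent space $T$, we obtain a subspace $K\subset T\cap H$ with

$$\dim K=\ell_1,\qquad\dim\mathrm{II}(K,T)\le e .$$

By (V.3), the points of $X_1$ near $y_*$ are $y_*\sum_{i,j}u_iv_j\zeta^{ij}\alpha^i\beta^j$, with $u_0=v_0=1$. Expanding the logarithm to second order shows that $T$ has the basis $\{\alpha^i,\beta^j:i,j\ne0\}$, and that

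$$\mathrm{II}(\alpha^i,\beta^j)=(\zeta^{ij}-1)\alpha^i\beta^j,\qquad\mathrm{II}(\alpha^i,\alpha^{i'})=\mathrm{II}(\beta^j,\beta^{j'})=0 .$$

Form the bipartite graph on this basis in which $\alpha^i$ and $\beta^j$ are adjacent when $\zeta^{ij}\ne1$. Its minimum degree $g$ is at least $q/2$, and equals $q-1$ when $q$ is prime.

Rescaling the basis vectors independently does not change $\dim\mathrm{II}(K,T)$, and degenerates $K$ to a coordinate subspace. Hence $e$ is at least the number of edges that meet some set of $\ell_1$ vertices. In particular $e\ge\lceil\ell_1/2\rceil g$, and $e\ge2g-1$ when $\ell_1=2$.

Put $\vartheta=(q-2p)/(q-2)\le1$. These bounds give $\vartheta e>\ell_1+1$ as soon as $\vartheta g>5/2$. The latter holds if $q-2p\ge5$. The remaining pairs $(p,q)$ are $(1,4)$, $(1,5)$, $(1,6)$, $(2,7)$ and $(2,8)$. For the last four, $\vartheta g$ is at least $4$, $3$, $18/5$ and $8/3$, respectively.

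It remains to treat $(p,q)=(1,4)$, where $\vartheta=1$. The graph is $K_{3,3}$ with the edge $\{\alpha^2,\beta^2\}$ removed. Any $\ell_1\ge2$ vertices meet at least $\ell_1+2$ edges, and one vertex meets at least two. So the assertion can fail only if $\ell_1=1$ and $\dim H=3$. Call such a subspace of $\mathfrak f$ *bad*. For a bad $H$ we have $K=\mathbb Ct$ with $\mathrm{II}(t,\cdot)$ of rank at most two. This forces $t$ to be a multiple of $\alpha^2$ or of $\beta^2$, so $H$ contains one of these characters.

The function $\dim H-2\ell_{X_1}(H)$ is submodular, and we have shown that it is at least one on nonzero subspaces of $\mathfrak f$. If two bad subspaces intersect nontrivially, then their sum is therefore bad, and so they are equal.

Let $\sigma\in SL_2(\mathbb Z_4)$ have order three. It preserves the commutator pairing on $\Lambda/Z$, so it maps $X_1$ to a translate of itself and permutes the bad subspaces. It also permutes $\alpha^2,\beta^2,\alpha^2\beta^2$ cyclically. A bad $H$ thus contains two of these three characters. It then meets $\sigma H$, so $H=\sigma H$, and $H$ is the span of all three.

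These characters act on $B_0$ as conjugations by $S^2$, $M^2$ and $S^2M^2$, which commute and have simple joint spectrum. In a joint eigenbasis indexed by $\mathbb Z_2^2$, an element $t\in H$ multiplies the $(i,j)$ entry of a matrix by some number $f(i+j)$. It is tangent at a generic rank-one matrix only if $f(i+j)=a_i+b_j$ for some $a_i,b_j$. In that case

$$2f(i+j)=(a_i+b_i)+(a_j+b_j)=2f(0),$$

so $t$ is constant. Thus $\ell_1=0$, and no bad subspace exists. ∎

### B. Proof of Proposition V.1(b)

Write $\ell=\ell_X(H)>0$ and $r=q-p$.

**Step 1: Reduction to Young diagrams.** Fix a generic rank-one element $y_0=u_0v_0^T\in B_0$. Choose $p$-dimensional subspaces $\mathcal U_s,\mathcal V_s$ with $u_0\in\mathcal U_0$ and $v_0\in\mathcal V_0$, and let $\mathcal L=\bigoplus_s\mathcal L_s$ be the space (V.2). For generic $y_1\in\bigoplus_s\mathcal U_s\otimes\mathcal V_s$ and small $\epsilon\ne0$, it is the tangent space of $\mathcal Y$ at $y_0+\epsilon y_1$. Letting $\epsilon\to0$ gives

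$$\ell\le\dim(H\cap y_0^{-1}\mathcal L)=\ell_1+\dim\big(E\cap(\mathcal L/\mathcal L^1_{y_0})\big).$$

Here $E$ is the image of $y_0H$ in

$$\mathbb C^\Lambda/\mathcal L^1_{y_0}=\mathbb C^{(q-1)\times(q-1)}\oplus B_1\oplus\dots\oplus B_{c-1}.$$

It has dimension $\dim H-\ell_1$, and it meets the first summand in dimension $e$.

The group of row and column operations on the summands acts transitively on the choices of $\mathcal L$. By Borel's fixed point theorem, the closure of the orbit of $E$ contains a subspace fixed by the triangular subgroup. Such a subspace is spanned by matrix units, which form a Young diagram $\mathcal D_s$ in each summand. By semicontinuity, $|\mathcal D_0|\ge e$.

Call a cell *inner* if it lies in the first $r$ rows and the first $r$ columns, and *outer* otherwise. The outer cells span one of the spaces $\mathcal L/\mathcal L^1_{y_0}$. So, for generic $\mathcal L$, semicontinuity bounds $\dim(E\cap(\mathcal L/\mathcal L^1_{y_0}))$ by the total number of outer cells in the diagrams. Let $\delta_s$ be the number of inner cells of $\mathcal D_s$ minus the number of outer cells. Then

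$$\dim H-2\ell\ge\sum_s\delta_s-\ell_1. \tag{B.1}$$

**Step 2: Counting cells.** Consider a diagram in a square of side $r+p'$, where $p'=p-1$ for $s=0$ and $p'=p$ otherwise. If it contains the cell $(r+1,r+1)$, then $\delta\ge2r^2-(r+p')^2$, with equality only for the full square. This bound is $\Delta$ for $s\ne0$, and $\Delta+2q-1\ge2q$ for $s=0$.

Otherwise, let $j\le2r$ be the number of rows and columns of length greater than $r$. There are at least $rj-j^2/4$ inner cells and at most $p'j$ outer cells, so

$$\delta\ge(r-p')j-j^2/4. \tag{B.2}$$

The right side is concave in $j$. It exceeds $1$ at $j=1$, and it is at least $\Delta+p^2\ge2$ at $j=2r$. We conclude that every nonempty diagram has $\delta_s\ge1$. Moreover, a diagram with an outer cell has $\delta_s\ge2$, unless $\Delta=1$, $s\ne0$ and the diagram is the full square.

For $s=0$ we need more. Since $3q>10p$, the right side of (B.2) is at least $2q-1/4$ at $j=5$. At $j=2r$ it equals $\Delta+p^2+2r\ge2q$. Thus $\delta_0\ge2q$ if $j\ge5$. If $j\le4$, there are at least $(r-1)j$ inner cells and at most $(p-1)j$ outer cells, which gives $\delta_0\ge\vartheta|\mathcal D_0|$. In all cases,

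$$\delta_0\ge\min(2q,\vartheta e).$$

If $\ell_1>0$, then part (a) and $\ell_1\le2q-2$ give $\delta_0\ge\ell_1+2$, and (B.1) completes the proof. If $\ell_1=0$, then some diagram has an outer cell, because $\ell>0$. Again (B.1) completes the proof, apart from the following case.

**Step 3: The case $\Delta=1$.** Suppose that $\ell_1=0$ and $\dim H-2\ell\le1$. By Step 2, $\Delta=1$, and every triangular-fixed degeneration of $E$ is a single block $B_s$ with $s\ne0$. It follows that $p\ge2$, that $\dim H=q^2$, and that $\ell=q^2-r^2=\dim\mathcal L_0$. For generic $\mathcal L$, the space $K=H\cap y_0^{-1}\mathcal L$ has dimension exactly $\ell$.

Scaling one summand degenerates $E$ to the direct sum of the image and the kernel of its projection to that summand. Hence each projection of $E$ is zero or injective, and the projection to the first summand is zero.

Write $t\in H$ as $\sum_st_s$, with $t_s\in\chi_s\mathcal F$. Then $t_0$ is tangent to $X_1$ at a generic point. By part (a) it is constant, and we normalize it to zero. Consequently, $K$ does not depend on $\mathcal U_0$ or $\mathcal V_0$. Fix $s\ne0$ such that $t\mapsto t_s$ is injective on $H$.

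The spaces $H\cap(y_0+\epsilon y_1)^{-1}\mathcal L$ have dimension at least $\ell$, so they converge to $K$. For $t$ in such a space, $ty_0$ has no component in $B_0$, so the $B_0$-component of $ty_1$ lies in $\mathcal L_0$. The same then holds for all $t\in K$ and, by linearity, for all $y_1\in\bigoplus_s\mathcal U_s\otimes\mathcal V_s$.

Take such a $y_1$ in the block $\chi_s^{-1}B_0$, nowhere vanishing on $\Lambda$. Comparing dimensions gives

$$\{t_sy_1:t\in K\}=\mathcal L_0 .$$

The left side does not depend on $\mathcal U_0$. The right side does, because $p\ge2$. This contradiction completes the proof. ∎
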